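\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Cost of Privacy in\\ High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of differentially private estimation in high-dimensional Generalized Linear Models (GLMs) up to a factor $1+o(1)$. Let $n$ agents have $N(0,\Sigma)$ covariates in dimension $d\gg\log n$, with $\Sigma$ known and well conditioned. Let $d/n\ll\eps\ll\sqrt{d/n}$, which is the range where the error due to privacy vanishes but dominates the sampling error. We prove that the optimal mean squared error near a parameter $\theta$ is
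\[
(1+o(1))\,\frac{2\pi\,(\tr\Sigma^{-1/2})^2}{M(\theta)^2\,n^2\eps^2},
\]
where $M(\theta)$ is the mean absolute score of the response. For isotropic linear regression with Gaussian noise the leading term is $\pi^2\sigma^2d^2/(n\eps)^2$. A single estimator attains the bound at every $\theta$ and gives pure $\eps$-privacy to whole records. The lower bound holds even for $(\eps,\delta)$-privacy of the responses alone, with $\delta\le1/n$. The main tool is a way to normalize an exponential mechanism without the usual loss of a factor two in $\eps$. As consequences we obtain the exact tradeoff between accuracy and payment budget for agents with private privacy costs, and exact risks for a class of heavy-tailed covariates and responses.
\end{abstract}

\section{Introduction}

An analyst who fits a regression model to sensitive records has to limit what the fit reveals about each person. If these people are strategic, the analyst must also pay them for the privacy that they lose. Cummings, Ioannidis and Ligett~\cite{CIL} studied this problem for linear regression, and Qiu, Liu and Wang~\cite{QLW} for Generalized Linear Models (GLMs). Both papers aim at mechanisms whose error and total payment tend to zero. Neither determines how much accuracy a given budget can buy.

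That question has an economic part and a statistical part. Payments determine the privacy levels that agents accept, and the privacy levels determine the attainable error. The second part is a basic problem of private statistics. The cost of $(\eps,\delta)$-differential privacy (DP) in a GLM is known to have order $d^2/(n\eps)^2$ up to logarithmic factors~\cite{CWZ,CWZglm}. A rate, however, does not say which features of the model govern the error, which estimator is efficient, or whether a weaker privacy notion helps. Without privacy, such questions are answered by the Cram\'er--Rao bound and the efficiency of maximum likelihood. We give the corresponding answer for high-dimensional GLMs when privacy is the main source of error.

\begin{itemize}
\item In the first part we consider Gaussian covariates and a general response model. Write $\Risk_n(\theta)=2\pi(\tr\Sigma^{-1/2})^2/(M(\theta)n\eps)^2$.
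\begin{enumerate}
\item There is a pure $\eps$-DP estimator with risk at most $(1+o(1))\Risk_n(\theta)$, uniformly in $\theta$ (Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}). Its privacy holds on every dataset.
\item No $(\eps,\delta)$-DP estimator does better throughout a small neighborhood of any $\theta$, even if the covariates are public (Theorem~\ref{thm:lower}). So neither approximate privacy nor public covariates change the leading term.
\item When agents have private privacy costs, we find the least error of any truthful, individually rational mechanism with a given budget, again up to a factor $1+o(1)$ (Theorem~\ref{thm:budget}).
\end{enumerate}
\item In the second part we extend the exact risk to Gaussian scale mixtures. For linear and logistic regression, the scale needs only a finite first moment (Theorem~\ref{thm:heavy}).
\end{itemize}
The results are information-theoretic: we do not give a polynomial-time implementation. The Appendix contains the supporting lemmas and all proofs.

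\section{Related work}

The purchase of private data was initiated by Ghosh and Roth~\cite{GR} and extended to unverifiable reports in~\cite{GLRS}. The regression mechanisms of~\cite{CIL,QLW,Zhu} come with upper bounds only. In~\cite{QLW,Zhu} the privacy term of the squared error decays at best like $1/(n\eps^2)$. Fallah et al.~\cite{Fallah} apply Myerson's method~\cite{Myerson} to scalar mean estimation with personal privacy levels, and optimize over linear estimators. We follow their way of eliciting costs, and we optimize over all estimators.

For private regression without incentives, the benchmark rates are due to Cai, Wang and Zhang~\cite{CWZ,CWZglm}. Later work improved logarithmic factors, assumptions and running times~\cite{VTJ,LKO,AUZ,ABMT}, often through the link between privacy and robustness~\cite{DL,HKMN}. Lowy~\cite{Lowy} gives near-optimal pure DP rates for heavy-tailed convex optimization. In proportional dimension, Dwork, Tankala and Zhang~\cite{DTZ} compute the limiting error of particular algorithms, and Bombari et al.~\cite{Bombari} obtain optimal rates for linear regression. We know of no published result that identifies the minimax constant for regression in growing dimension when the privacy term dominates.

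Efficiency has been studied in fixed dimension. Smith~\cite{Smith} showed that privacy is asymptotically free when $\eps$ is not too small. McMillan, Smith and Ullman~\cite{MSU} found local minimax rates, up to constants, for one-parameter exponential families, and left higher dimensions open. In the local model, Duchi and Ruan~\cite{DR} showed that an $L^1$ norm of the score replaces Fisher information, and Steinberger~\cite{Steinberger} developed an exact efficiency theory. A trace of a matrix square root also governs unbiased private mean estimation~\cite{NT}.

Our proofs borrow several ideas. The lower bound is a sharp form of the score attack~\cite{CWZglm}, combined with the van Trees argument~\cite{GL}. The estimator is an exponential mechanism~\cite{MT} whose score is a smoothed relative of regression depth~\cite{RH}. As in propose-test-release~\cite{DL}, it may decline to answer, and as in~\cite{Friendly}, it first filters the data in a stable way. The general extension theorem for pure DP~\cite{BCSZ} doubles $\eps$, so we cannot use it. Instead we combine the stability of random greedy independent sets~\cite{CHK}, the concavity of $\Phi\mapsto\log\int e^{-\Phi^*}$ used in the theory of moment measures~\cite{CK}, and Fathi's observation that the Hessian of a convex potential yields a Stein kernel~\cite{Fathi}.

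\section{Preliminaries}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|h\|_W^2=h^TWh$. The norm $\|\cdot\|_1$ is the $\ell_1$ or $L^1$ norm; for a signed measure it is the mass of its absolute value. The Hamming distance between datasets is $d_H$, and $P_V$ is the orthogonal projection onto a subspace $V$. The letter $G$ denotes a standard normal variable, and $\sgn(0)=1$. Constants $c,C>0$ may change from line to line. They do not depend on $n,d,\eps,\delta$ or $\theta$.

\subsection{Problem Setting}

Agent $i$ holds a record $(x_i,y_i)\in\R^d\times\mathcal Y$, and the $n$ records are i.i.d. Given $x_i$, the response has density $p(\cdot\mid\ip{x_i}{\theta})$ with respect to a $\sigma$-finite measure $\nu$. The family $p$ is known and fixed. The parameter lies in $\Theta=\{\|\theta\|\le\tau_\theta\}$, where $\tau_\theta>0$ is a known constant.

\begin{assumption}\label{as:design}
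The covariates have law $N(0,\Sigma)$. The matrix $\Sigma$ is known, and its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:response}
The map $s\mapsto p(\cdot\mid s)$ from $\R$ to $L^1(\nu)$ is continuously differentiable, with jointly measurable derivative $\dot p$, and
\[
m(s):=\int|\dot p(y\mid s)|\,\nu(dy)\le Ce^{C|s|}.
\]
For some set $B\subset\mathcal Y$, the function $b(s)=\int_Bp(y\mid s)\,\nu(dy)$ has $b'(s)>0$ for all $s$.
\end{assumption}

For a canonical GLM with cumulant function $A$ and scale $\phi$, the quantity $m(s)$ is the mean absolute deviation $\E[\,|y-A'(s)|\mid s\,]/\phi$. All limits are taken along an arbitrary sequence of instances in the following regime.

\begin{assumption}\label{as:regime}
As $n\to\infty$,
\[
r:=\frac{d}{n\eps}\to0,\qquad \frac{n\eps^2}{d}\to0,\qquad \frac{\log n}{d}\to0,\qquad \frac{\delta\sqrt d}{\eps}\to0 .
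\]
\end{assumption}

The first two conditions say that the privacy error $r$ vanishes and dominates the sampling error $\sqrt{d/n}$. They imply $\eps\to0$ and $d/n\to0$. The last condition holds whenever $0\le\delta\le1/n$.

\subsection{Differential Privacy}

\begin{definition}[Differential privacy~\cite{DMNS}]
A randomized algorithm $\mathcal A$ is \emph{$(\eps_i,\delta)$-private for agent $i$} if
\[
\Prb(\mathcal A(D)\in S)\le e^{\eps_i}\,\Prb(\mathcal A(D')\in S)+\delta
\]
for all events $S$ and all datasets $D,D'$ that differ only in record $i$. It is \emph{$(\eps,\delta)$-DP} if this holds for all $i$ with $\eps_i=\eps$, and \emph{$\eps$-DP} if also $\delta=0$. We say \emph{label private} when the inequality is required only for datasets that differ in $y_i$ alone.
\end{definition}

\subsection{Utilities of Agents}

Agent $i$ has a cost coefficient $c_i$ known only to her. If she receives payment $\pi_i$ and privacy level $\eps_i$, her utility is $\pi_i-c_i\eps_i^q$, where $q\ge2$ is fixed. The cost bounds in~\cite{CIL} have $q=2$, and those in~\cite{QLW} have $q=4$ and $q=9$. Unlike those papers, and like~\cite{Fallah}, we take the cost as exact and regard $c_i$ itself as not sensitive.

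\begin{assumption}\label{as:cost}
The $c_i$ are i.i.d. and independent of $\theta$ and the records. Their distribution function $F$ is known and has a positive continuous density on its support $[\underline c,\overline c]\subset(0,\infty)$. The virtual cost $J(c)=c+F(c)/F'(c)$ is nondecreasing.
\end{assumption}

\subsection{Truthful Mechanisms}

Each agent reports a cost $\hat c_i\in[\underline c,\overline c]$ and a response, and the analyst observes the covariates. A mechanism assigns levels $\eps_i(\hat c)\in[0,1]$, publishes an estimate $\hat\theta$, and makes payments that may depend on all reports. For each fixed $\hat c$, the estimate together with the other agents' payments must be $(\eps_i(\hat c),\delta)$-private for agent $i$. This is joint differential privacy~\cite{KPRU}.

\begin{definition}
A mechanism is \emph{feasible with budget $\mathcal B$} if truthful reporting is a Bayesian Nash equilibrium, every type has nonnegative expected utility in it, and $\E\sum_i\pi_i\le\mathcal B$. These expectations use a common prior on $\theta$, which may be arbitrary. The \emph{error} of the mechanism is $\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2$ under truthful reporting.
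\end{definition}

\section{Gaussian Case for Generalized Linear Models}

Assumptions~\ref{as:design}--\ref{as:regime} are in force unless stated otherwise. Define
\begin{equation}\label{eq:risk}
M(\theta)=\E\,m(\ip{x}{\theta}),\qquad
\Risk_n(\theta)=\frac{2\pi\,(\tr\Sigma^{-1/2})^2}{M(\theta)^2\,n^2\eps^2},\qquad
\Risk_n^*=\sup_{\theta\in\Theta}\Risk_n(\theta).
\end{equation}
Since $m$ is continuous and $m\ge b'>0$, the function $M$ is bounded away from $0$ and $\infty$ on $\Theta$. So $\Risk_n(\theta)$ has order $r^2$.

Replacing $x$ by $\Sigma^{-1/2}x$ and $\theta$ by $\Sigma^{1/2}\theta$ makes the covariates standard Gaussian. The loss becomes $\|\cdot\|_W^2$ with $W=\Sigma^{-1}$, and $\|\theta\|\le R$ for a constant $R$. Mechanism~\ref{mech:est}, the lemmas and the proofs use these whitened coordinates. Theorems and corollaries are stated in the original ones.

\subsection{Main Idea}

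Fix $\zeta\in(0,1/4)$. It will be sent to zero at the end, and until then constants may depend on it. Put
\[
n_1=\lceil\zeta n\rceil,\quad N=n-2n_1,\quad k=d-1,\quad L=\zeta^{-3},\quad
\gamma(z)=\tanh(z/\zeta),\quad \kappa=\E[G\gamma(G)].
\]
Note that $\kappa\to\sqrt{2/\pi}$ as $\zeta\to0$. With $\omega$ the modulus of continuity from Lemma~\ref{lem:modulus}, put
\begin{equation}\label{eq:param}
\alpha=5\sqrt{\frac{\log n}{k}},\quad
\eta=\max\Big\{\eps,\ \alpha,\ \sqrt{n\eps^2/d},\ \omega(Lr)\Big\}^{1/2},\quad
\lambda=\eta^{1/4},\quad \eps'=(1-\lambda)\eps .
\end{equation}
Then $\eta\to0$, and $\eta\ge k^{-1/4}$ for large $n$.

\paragraph{Reduction to signs.}
A small part of the sample gives a private pilot $\theta_1$ whose error $h=\theta-\theta_1$ has order $r$. Let $e$ be a unit vector with $\theta_1=\|\theta_1\|e$, and identify $V=e^\perp$ with $\R^k$. The single coordinate $\ip he$ is cheap to estimate. For the others, we turn each of $N$ fresh records into the vector
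\begin{equation}\label{eq:a}
a_i=\sgn\big(\dot p(y_i\mid\ip{x_i}{\theta_1})\big)\,P_Vx_i .
\end{equation}
Relative to $N(0,I_k)$, its density is close to $1+\ip{\mu}{a}$, where $\mu=M(\theta_1)P_Vh$. It remains to estimate $\mu$.

\paragraph{A convex potential.}
Let $W_V$ be the compression of $W$ to $V$, and set
\begin{equation}\label{eq:Q}
Q=\frac{\tr W_V^{1/2}}{(1-\zeta)^2k}\,W_V^{-1/2},\qquad\text{so that}\quad \tr Q^{-1}=(1-\zeta)^2k .
\end{equation}
The eigenvalues of $Q$ are bounded away from $0$ and $\infty$, whatever the pilot. Let $\phi_a(v)=\|v\|\gamma(\ip av/\|v\|)$, with $\phi_a(0)=0$. For a finitely supported signed measure $w$ on $\R^k$, define
\begin{equation}\label{eq:potential}
\begin{gathered}
g_w(v)=\frac{\eps'}{2k}\int\phi_a(v)\,w(da),\qquad
f_w(t)=\max_{\|v\|\le1}\Big\{\ip tv-\tfrac12v^TQv-g_w(v)\Big\},\\
Z(w)=\int_{\R^k}e^{-kf_w(t)}\,dt .
\end{gathered}
\end{equation}
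Let $\Gamma_w$ be the law with density $e^{-kf_w}/Z(w)$. Since $|\phi_a|\le1$ on the unit ball,
\begin{equation}\label{eq:sens}
k\,|f_w(t)-f_{w'}(t)|\le\tfrac12\eps'\|w-w'\|_1\qquad\text{for all }t .
\end{equation}
When $w$ counts the points of a typical sample, $g_w(v)$ is close to $\ip{t_*}{v}$, where
\begin{equation}\label{eq:tstar}
t_*=\frac{\kappa N\eps'}{2k}\,\mu .
\end{equation}
A draw from $\Gamma_w$ then has about the same error as a draw from $N(t_*,Q/k)$, and this gives the constant in~\eqref{eq:risk}.

\paragraph{The normalizing constant.}
By~\eqref{eq:sens}, the unnormalized density already uses almost the whole privacy level. The usual analysis charges as much again for the change in $Z$, which would multiply the risk by four. The extra charge cannot simply be dropped, because $O(1/\eps)$ copies of one record can make $Z$ sensitive.

We avoid it in three steps. Call $w$ \emph{$\beta$-flat} if $\|\nabla^2g_w(v)\|\le\beta$ for all unit vectors $v$. First, at a flat $w$ the derivative of $\log Z$ is $o(\eps)$ in the direction of every possible record. As $\log Z$ is concave, this bounds its growth at all distances. Second, we reweight the data so that flatness survives many more than $1/\eps$ arbitrary changes, without increasing the sensitivity. Third, we replace $\log Z$ by a slowly varying upper envelope, and give the missing probability to a failure symbol $\bot$.

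To define the weights, let $D=(a_1,\dots,a_N)$ be any list of vectors of norm at most $2\sqrt k$. Join distinct indices $i,j$ when $|\ip{a_i}{a_j}|>\alpha k$. Scan the indices in uniformly random order, and keep an index if no neighbor of it has been kept before. Let $w_i$ be the probability that $i$ is kept, and let $w_D$ be the measure that puts mass $w_i$ at $a_i$. We write $g_D,f_D,Z(D),\Gamma_D$ for the objects attached to $w_D$, and call $D$ flat when $w_D$ is. Let $\mathcal F$ be the set of $\eta$-flat lists, which contains the all-zero list. The envelope is\footnote{As an infimum of a Borel function over a Borel set, $\Lambda$ is universally measurable, which is enough here.}
\begin{equation}\label{eq:Lambda}
\Lambda(D)=\inf_{D_0\in\mathcal F}\big\{\log Z(D_0)+\lambda\eps\,d_H(D,D_0)\big\}.
\end{equation}

\begin{mechanism}[Efficient private GLM estimator]\label{mech:est}
Split the records into blocks $I_1,I_2,I_3$ of sizes $n_1,n_1,N$.
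\begin{enumerate}
\item Draw $\theta_1$ from the density proportional to $\exp(-n_1\eps S(t)/4)$ on $\{\|t\|\le R\}$, where
\[
S(t)=\sup_{\|v\|=1}\frac1{n_1}\sum_{i\in I_1}\big(\one\{y_i\in B\}-b(\ip{x_i}{t})\big)\one\{\ip{x_i}{v}>0\}.
\]
\item Average $\big(\one\{y_i\in B\}-b(\ip{x_i}{\theta_1})\big)\sgn\ip{x_i}{e}$ over $I_2$, and add Laplace noise of scale $2/(n_1\eps)$. Divide by $\E[\,|G|\,b'(\|\theta_1\|G)]$ and call the result $\hat h_e$.
\item Form the list $D$ from $I_3$ by~\eqref{eq:a}, replacing any vector of norm above $2\sqrt k$ by $0$. Draw $t\in\R^k\cup\{\bot\}$ from the law that has density
\begin{equation}\label{eq:density}
(1-2\lambda)\exp\big(-kf_D(t)-\Lambda(D)\big)
\end{equation}
on $\R^k$ and puts the remaining mass on $\bot$.
\item If $t=\bot$, output $\theta_1$. Otherwise output $\theta_1+\hat h$, where $\hat h$ is the $\|\cdot\|_W$-projection of
\[
\hat h_e\,e+\frac{2k}{\kappa N\eps'M(\theta_1)}\,t
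\]
onto the Euclidean ball of radius $Lr$ about the origin.
\end{enumerate}
\end{mechanism}

\subsection{Theoretical Analysis}

The following lemmas hold for fixed $\zeta$ and all large $n$. The threshold on $n$ does not depend on $\theta$, the pilot or the data.

\begin{lemma}[Pilot]\label{lem:pilot}
We have $\E\|\theta_1-\theta\|^4\le C_0(r/\zeta)^4$, where $C_0$ does not depend on $\zeta$.
\end{lemma}

\begin{lemma}[Sensitivity]\label{lem:filter}
All lists satisfy $\|w_D-w_{D'}\|_1\le2d_H(D,D')$. If $d_H(D,\mathcal F)\le3/(\lambda\eps)$, then $D$ is $2\eta$-flat.
\end{lemma}

\begin{lemma}[Normalizing constant]\label{lem:normal}
If $D$ is $2\eta$-flat, then every list $D'$ satisfies
\[
\log Z(D')\le\log Z(D)+\tfrac12\lambda\eps\,d_H(D,D').
\]
\end{lemma}

\begin{lemma}[Typical data]\label{lem:typical}
Condition on a pilot with $\|\theta-\theta_1\|\le Lr$. With probability $1-o(1)$, uniformly in $\theta$ and $\theta_1$, the list $D$ lies in $\mathcal F$ and $\sup_{\|v\|\le1}|g_D(v)-\ip{t_*}{v}|\le\eta$.
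\end{lemma}

\begin{theorem}[Privacy]\label{thm:privacy}
For each fixed $\zeta$ and all large $n$, Mechanism~\ref{mech:est} is well defined and $\eps$-DP.
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:accuracy}
If $\zeta=\zeta_n$ tends to zero slowly enough, then Mechanism~\ref{mech:est} is $\eps$-DP for all large $n$, and
\[
\sup_{\theta\in\Theta}\frac{\E_\theta\|\hat\theta-\theta\|^2}{\Risk_n(\theta)}\le1+o(1).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\theta_0\in\Theta$ depend arbitrarily on $n$, and let $L_n\to\infty$. Every $(\eps,\delta)$-label private estimator satisfies
\[
\sup_{\|\theta-\theta_0\|\le L_nr}\E_\theta\|\hat\theta-\theta\|^2\ge(1-o(1))\,\Risk_n(\theta_0).
\]
\end{theorem}

\begin{corollary}[Minimax risk]\label{cor:minimax}
\textup{(a)} The minimax risk over $\Theta$ is $(1+o(1))\Risk_n^*$ under each of $\eps$-DP, $(\eps,\delta)$-DP and $(\eps,\delta)$-label privacy.

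\textup{(b)} Drop Assumption~\ref{as:regime}. For every $\beta>0$ there is a constant $C_\beta$ with the following property. Whenever $\eps\le1$ and $C_\beta\log n\le d\le n\eps/C_\beta$, some $\eps$-DP estimator has risk at most $(1+\beta)\Risk_n(\theta)+C_\beta d/n$ at every $\theta\in\Theta$.
\end{corollary}

We now add payments. Given a budget $\mathcal B$, define
\begin{equation}\label{eq:budgeteps}
H=\E\,J(c_1)^{-1/(q-1)},\qquad \eps=(\mathcal B/n)^{1/q}H^{1-1/q},\qquad \ell(c)=\frac{\eps}{H}\,J(c)^{-1/(q-1)} .
\end{equation}
Personal privacy levels are realized by sampling, as in~\cite{JYC}.

\begin{mechanism}[Optimal purchase of data]\label{mech:buy}
Let $u=\sqrt{d/n}$ and $n'=\lfloor(1-n^{-1/4})n\eps/(u+\ell(\underline c))\rfloor-1$.
\begin{enumerate}
\item Assign $\eps_i=\ell(\hat c_i)$, and pay $\pi_i=\hat c_i\eps_i^q+\int_{\hat c_i}^{\overline c}\ell(c)^q\,dc$.
\item Divide the agents, in index order, into consecutive groups. Close a group as soon as its levels sum to at least $u$. If fewer than $n'$ groups are closed, output $0$.
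\item From each of the first $n'$ groups, independently select one agent with probability proportional to $\eps_i$. Run the estimator of Theorem~\ref{thm:accuracy} on the selected records at privacy level $\log(1+u)$.
\end{enumerate}
\end{mechanism}

\begin{theorem}[Truthfulness, individual rationality and budget]\label{thm:budget}
Suppose that Assumptions~\ref{as:design}--\ref{as:cost} hold with $\eps$ given by~\eqref{eq:budgeteps}. Every feasible mechanism with budget $\mathcal B$ has error at least $(1-o(1))\Risk_n^*$. For large $n$, Mechanism~\ref{mech:buy} is feasible with budget $\mathcal B$ and $\delta=0$, and has error $(1+o(1))\Risk_n^*$. In it, truthful reporting is a best response to all reports of the others and always gives nonnegative utility.
\end{theorem}

\begin{remark}
Take quadratic costs, $\delta\le1/n$, $d\gg\log n$ and $d^2/n\ll\mathcal B\ll d$. The theorem then reads
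\[
\text{budget}\times\text{optimal error}=(1+o(1))\,\frac{2\pi\,(\tr\Sigma^{-1/2})^2}{n\;\E[1/J(c_1)]\;\min_\Theta M^2}.
\]
In particular, the budget and the error can both vanish whenever $\log n\ll d\ll\sqrt n$.
\end{remark}

\subsection{Implementation for Some Specific Models}

\begin{example}[Linear regression]
Let $y=\ip x\theta+\text{noise}$. Suppose that the noise density $p_0$ is positive, absolutely continuous and unimodal with mode $0$. Assumption~\ref{as:response} holds with $B=(0,\infty)$ and $m\equiv\int|p_0'|=2p_0(0)$. No moment of the noise is needed.
\end{example}

\begin{example}[Logistic regression]
Let $y\in\{-1,1\}$ and $p(1\mid s)=(1+\tanh s)/2$. Assumption~\ref{as:response} holds with $B=\{1\}$ and $m(s)=\cosh^{-2}s$.
\end{example}

\begin{example}[Poisson regression]
Let $y$ be Poisson with mean $e^s$. Assumption~\ref{as:response} holds with $B=\{y\ge1\}$ and $m(s)=\E|y-e^s|\le e^{s/2}$.
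\end{example}

Substituting into~\eqref{eq:risk} gives the following.

\begin{corollary}
For $\Sigma=I_d$, the optimal local risk is $(1+o(1))K\,d^2/(n\eps)^2$, with $K$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Model & $K$\\
\hline
Linear, Gaussian noise of variance $\sigma^2$ & $\pi^2\sigma^2$\\
Linear, Cauchy noise of scale $\sigma$ & $\pi^3\sigma^2/2$\\
Logistic & $2\pi\big/\big(\E\cosh^{-2}(\|\theta\|G)\big)^2$\\
Poisson & $2\pi\big/\big(\E_\theta|y-e^{\ip x\theta}|\big)^2$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\section{Heavy-tailed Case for Generalized Linear Models}

Qiu, Liu and Wang~\cite{QLW} treat heavy-tailed covariates for linear regression, under fourth moments. We can give the exact risk for a class of heavy-tailed designs that includes the multivariate Student laws with more than one degree of freedom.

\begin{assumption}\label{as:heavy}
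We have $x=Tz$, where $z$ satisfies Assumption~\ref{as:design}. The scalar $T>0$ is independent of $z$, has a fixed known law, and satisfies $\E T<\infty$. The function $m$ is bounded, as it is in linear and logistic regression.
\end{assumption}

\begin{theorem}\label{thm:heavy}
Suppose that Assumptions~\ref{as:response}, \ref{as:regime} and~\ref{as:heavy} hold, and define $\Risk_n$ by~\eqref{eq:risk} with $M(\theta)=\E[T\,m(T\ip z\theta)]$. Then some $\eps$-DP estimator satisfies the bound of Theorem~\ref{thm:accuracy}, and every $(\eps,\delta)$-DP estimator satisfies the bound of Theorem~\ref{thm:lower}.
\end{theorem}

\begin{remark}
Several questions remain open. We do not determine the constant in the boundary regimes $n\eps^2\asymp d$ and $n\eps\asymp d$, or when $d=O(\log n)$. Our estimator uses the law of the covariates, and we do not know how to evaluate $\Lambda$ efficiently. Finally, the privacy cost in Theorem~\ref{thm:budget} does not depend on the reported response, so agents in Mechanism~\ref{mech:buy} are indifferent among responses. We make no claim of strict incentives. The lower bound does cover peer prediction payments.
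\end{remark}

\appendix

\section{Supporting lemmas}

Besides Gaussian concentration, the Gaussian Poincar\'e inequality and the bounded differences inequality, we use the following published results.

\begin{lemma}\label{lem:cited}
\begin{enumerate}
\item[(a)] \textup{\cite{Prekopa}} Marginals of log-concave functions are log-concave.
\item[(b)] \textup{\cite[Lemma 2.4]{CGS}} Let $\varphi:\R\to[-1,1]$ be continuous with $\E\varphi(G)=0$. There is a $C^1$ function $\psi$ with $\psi'(z)-z\psi(z)=\varphi(z)$ and $|\psi|,|\psi'|\le2$.
\item[(c)] \textup{(Sudakov--Fernique, \cite{Vitale})} If two Gaussian processes have the same mean function, and the increments of the first have variances at most those of the second, then the expected supremum of the first is at most that of the second.
\item[(d)] \textup{\cite[Corollary 5.1]{CCK}, with \cite[Theorem 2.6.4]{VW}.} Let $P_N$ be the empirical law of $N$ samples from $P$. Let $\mathcal A$ be a class of sets of VC dimension at most $v$, with $P(A)\le\sigma^2\le1$ for all $A\in\mathcal A$. With $l=1+\log(1/\sigma)$ and a universal constant $C$,
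\[
\E\sup_{A\in\mathcal A}|P_N(A)-P(A)|\le C\big(\sigma\sqrt{vl/N}+vl/N\big).
\]
\end{enumerate}
\end{lemma}

We apply (d) only to Boolean combinations of a bounded number of halfspaces and fixed sets. The VC dimension of such a class is at most a constant times the dimension of the space.

\begin{lemma}\label{lem:modulus}
There is a nondecreasing function $\omega$, independent of $d$, with $\omega(u)\to0$ as $u\to0$ and the following property. For $\|\theta_1\|\le R$, $\|h\|\le1$, $x\sim N(0,I_d)$ and $s=\ip{x}{\theta_1}$,
\begin{align*}
\big\|m(s+\ip xh)-m(s)\big\|_{L^4}&\le\omega(\|h\|),\\
\Big\|\,\big\|p(\cdot\mid s+\ip xh)-p(\cdot\mid s)-\ip xh\,\dot p(\cdot\mid s)\big\|_1\Big\|_{L^2}&\le2\|h\|\,\omega(\|h\|).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:gordon}
Let $X$ be an $N\times k$ standard Gaussian matrix and $z\sim N(0,I_N)$. If $\Phi:\R^N\to[0,\infty)$ is convex and $K$-Lipschitz, then
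\[
\Big\|\sup_{\|u\|=1}\Phi(Xu)\Big\|_{L^2}\le\E\Phi(z)+K(\sqrt k+1).
\]
\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $P$ be the law of $a=\pm z$, where $z\sim N(0,I_k)$ and the sign may depend on $z$. Let $N\ge k$, and let $\varphi$ be a $C^1$ function of bounded variation. For $j\in\{0,2\}$,
\[
\E\sup_{\|u\|=\|v\|=1}\Big|\int\varphi(\ip av)\ip au^j\,(P_N-P)(da)\Big|\le C_\varphi\sqrt{k/N}.
\]
\end{lemma}

The next lemma is a form of the stability theorem of Censor-Hillel, Haramaty and Karnin~\cite{CHK}. The constant $1$ is essential for us, so we include a proof.

\begin{lemma}\label{lem:greedy}
For a finite graph $\mathsf G$, let $w(\mathsf G)$ be the vector of probabilities with which the vertices are kept by the random greedy scan, extended by zero to absent vertices. Then $\|w(\mathsf G)-w(\mathsf G-i)\|_1\le1$ for every vertex $i$.
\end{lemma}

\begin{lemma}\label{lem:gibbs}
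Suppose that $|g_w(v)-\ip{t_0}{v}|\le7\eta$ on the unit ball, and let $U$ be a $k\times k$ matrix with $\|U\|=O(1)$. For large $n$ and $t\sim\Gamma_w$, with probability at least $1-Ce^{-\eta k}$,
\[
\Big|\,\|U(t-t_0)\|-\sqrt{\tr(UQU^T)/k}\,\Big|\le C\sqrt\eta .
\]
\end{lemma}

\section{Proofs of Supporting Lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:modulus}}]
Let $\Delta=\sup_{0\le u\le1}\|\dot p(\cdot\mid s+u\ip xh)-\dot p(\cdot\mid s)\|_1$. The two random variables in the statement are at most $\Delta$ and $|\ip xh|\Delta$ in absolute value. Since $\|G\|_{L^4}\le2$, it suffices to show that $\|\Delta\|_{L^4}\to0$ uniformly as $\|h\|\to0$.

The growth bound on $m$ bounds $\Delta$ uniformly in $L^8$. On the event $\{|s|\le K,\ |\ip xh|\le\|h\|^{1/2}\}$, the variable $\Delta$ tends to zero uniformly, because $\dot p$ is uniformly continuous on compact intervals. The complement has probability at most $R^2/K^2+\|h\|$. Let $\|h\|\to0$ and then $K\to\infty$.
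\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gordon}}]
Write $\Phi(z)=\sup_\beta\{\ip\beta z-\Phi^*(\beta)\}$, where $\|\beta\|\le K$ on the domain of $\Phi^*$. For unit vectors $u,u'$,
\[
\|\beta u^T-\beta'u'^T\|_F^2=\|\beta-\beta'\|^2+\ip{\beta}{\beta'}\|u-u'\|^2\le\|\beta-\beta'\|^2+K^2\|u-u'\|^2 .
\]
Apply Lemma~\ref{lem:cited}(c) to $\beta^TXu-\Phi^*(\beta)$ and $\ip\beta z+K\ip{z'}{u}-\Phi^*(\beta)$, where $z'\sim N(0,I_k)$ is independent of $z$. The supremum therefore has mean at most $\E\Phi(z)+K\sqrt k$. It is a $K$-Lipschitz function of $X$, so its variance is at most $K^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:uniform}}]
Since $\varphi(z)=\varphi(-\infty)+\int\varphi'(c)\one\{z>c\}\,dc$, it suffices to treat the functions $\one\{z>c\}$, with the supremum also taken over $c\in[-\infty,\infty)$. For $j=0$, apply Lemma~\ref{lem:cited}(d) with $\sigma=1$.

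For $j=2$, let $s_0=8\log(N/k)$ and write
\[
\ip au^2=\int_0^{s_0}\one\{\ip au^2>s\}\,ds+(\ip au^2-s_0)_+ .
\]
The sets $\{\ip av>c,\ \ip au^2>s\}$ have probability at most $e^{-s/2}$. By Lemma~\ref{lem:cited}(d), the integral contributes at most
\[
C\int_0^{s_0}\Big(e^{-s/4}\sqrt{k(1+s)/N}+k(1+s)/N\Big)ds\le C\sqrt{k/N}.
\]
For the last term, put $c_0=\sqrt{s_0}/2$ and use $(z^2-s_0)_+\le4(|z|-c_0)_+^2$. Let $\Phi$ be the Euclidean distance to the cube $[-c_0,c_0]^N$. It is convex, $1$-Lipschitz and unchanged by sign changes of the coordinates. Also $\E\Phi(z)^2\le2Ne^{-c_0^2/2}=2k$. Lemma~\ref{lem:gordon} gives
\[
\E\sup_{\|u\|=1}\int(\ip au^2-s_0)_+\,P_N(da)\le Ck/N .
\]
The same bound follows for $P$, which finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:greedy}}]
We use induction on the number $v$ of vertices. The case $v=1$ is clear. Let $N[j]$ be the closed neighborhood of $j$, and let $\one_j$ be the $j$th coordinate vector. Conditioning on the first vertex scanned gives
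\[
v\,w(\mathsf G)=\sum_j\big(\one_j+w(\mathsf G-N[j])\big).
\]
Subtract the same identity for $\mathsf G-i$. The terms of the neighbors of $i$ cancel, and we get
\begin{align*}
v\big(w(\mathsf G)-w(\mathsf G-i)\big)={}&\one_i+\big(w(\mathsf G-N[i])-w(\mathsf G-i)\big)\\
&+\sum_{j\notin N[i]}\big(w(\mathsf G-N[j])-w(\mathsf G-N[j]-i)\big).
\end{align*}
By induction, the three terms have $\ell_1$ norms at most $1$, $\deg i$ and $v-1-\deg i$. These sum to $v$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gibbs}}]
Let $f_0$ and $\Gamma_0$ correspond to the zero measure, and let $\mathcal N=N(0,Q/k)$. Put $K_s=\{t:\|Q^{-1}t\|\le s\}$. On $K_1$ we have $f_0(t)=t^TQ^{-1}t/2$, so $\Gamma_0$ and $\mathcal N$ agree when conditioned on $K_1$.

We first show that $\Gamma_0(K_1^c)\le Ce^{-ck}$. By~\eqref{eq:Q} and Gaussian concentration, $\mathcal N(K_{1-\zeta/2})\ge1-e^{-ck}$. Hence $\Gamma_0(K_{1-\zeta/2})\ge(1-e^{-ck})\Gamma_0(K_1)$. Since $f_0$ is convex, $s\mapsto\log\Gamma_0(K_s)$ is concave by Lemma~\ref{lem:cited}(a). So for each fixed $s>1$,
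\[
\Gamma_0(K_s)\le(1+C_se^{-ck})\,\Gamma_0(K_1).
\]
On the other hand, $\|t\|-\|Q\|/2\le f_0(t)\le\|t\|$, which gives $\Gamma_0(\|t\|>u)\le e^{k\|Q\|/2}\,2^k\,e^{-ku/2}$. Thus $\Gamma_0(K_s^c)\le e^{-k}$ for a large fixed $s$, and the claim follows.

Consequently $\Gamma_0(E)\le2\mathcal N(E)+Ce^{-ck}$ for every event $E$. The hypothesis gives $|f_w(t_0+t)-f_0(t)|\le7\eta$ for all $t$, so
\[
\Gamma_w(t_0+E)\le e^{14\eta k}\big(2\mathcal N(E)+Ce^{-ck}\big).
\]
Under $\mathcal N$, the variable $\|Ut\|$ differs from the square root of its second moment by more than $u$ with probability at most $2e^{-cku^2}$. Take $u$ to be a large constant times $\sqrt\eta$, and use $\eta\to0$.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pilot}}]
No constant in this proof depends on $\zeta$. Define $\bar S(t)$ like $S(t)$, with the expectation in place of the average. For $\|t\|\le R$,
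\[
c_1\|t-\theta\|\le\bar S(t)\le C_1\|t-\theta\| .
\]
The upper bound follows from $b'\le m\le Ce^{C|s|}$. For the lower bound, take $v=(\theta-t)/\|\theta-t\|$. The integrand $\big(b(\ip x\theta)-b(\ip xt)\big)\one\{\ip xv>0\}$ is nonnegative. On the event that $|\ip x\theta|$ and $|\ip xt|$ are at most $K$, it is at least $\|t-\theta\|\ip xv_+\min_{[-K,K]}b'$. For a large constant $K$, the expectation of $\ip xv_+$ over this event is at least $1/4$.

Let $\Delta=\sup_t|S(t)-\bar S(t)|$. We have $b(\ip xt)=\int_0^1\one\{b(\ip xt)>u\}\,du$, and these sets are halfspaces because $b$ is increasing. Lemma~\ref{lem:cited}(d) and the bounded differences inequality give $\E\Delta^4\le C(d/n_1)^2\le C(r/\zeta)^4$.

Put $A=n_1\eps/4$ and $r_1=d/A\le4r/\zeta$. For large $n$, the set $\{\|t\|\le R,\ \|t-\theta\|\le r_1\}$ contains a ball of radius $r_1/2$. So, given the data,
\[
\Prb(\|\theta_1-\theta\|>u)\le e^{2A\Delta+C_1d-c_1Au/2}\;\frac{\int e^{-c_1A\|t\|/2}\,dt}{\operatorname{vol}\{\|t\|\le r_1/2\}} .
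\]
The last ratio equals $d!\,(4/(c_1d))^d\le(4/c_1)^d$. Hence $\|\theta_1-\theta\|$ is stochastically at most $C(\Delta+r_1+Y/A)$, where $Y$ is a standard exponential variable. The lemma follows.
\end{proof}

Two of the proofs below use the Hessian of $\phi_a$. For a unit vector $v$, put $z=\ip av$ and $P=I-vv^T$. Direct differentiation gives
\begin{equation}\label{eq:hess}
\nabla^2\phi_a(v)=\big(\gamma(z)-z\gamma'(z)\big)P+\gamma''(z)\,Paa^TP .
\end{equation}
The functions $\gamma(z)$, $\gamma(z)-z\gamma'(z)$ and $\gamma''(z)$ are smooth, odd and of bounded variation.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:filter}}]
Replacing one vector deletes one vertex of the graph and inserts another. So the first claim follows from Lemma~\ref{lem:greedy}.

Next we show that every measure $w'$ with $0\le w'\le w_D$ satisfies
\begin{equation}\label{eq:submeasure}
\Big\|\int aa^T\,w'(da)\Big\|\le4k+\alpha k\|w'\|_1 .
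\end{equation}
Such a measure puts mass $\beta_iw_i$ at $a_i$, for some $\beta_i\in[0,1]$. Let $I$ be the random set of kept indices. The integral in~\eqref{eq:submeasure} is the expectation of $\sum_{i\in I}\beta_ia_ia_i^T$. This matrix has the same norm as the Gram matrix $(\sqrt{\beta_i\beta_j}\ip{a_i}{a_j})_{i,j\in I}$. The diagonal entries of the latter are at most $4k$. As $I$ is an independent set, its off-diagonal part has Frobenius norm at most $\alpha k\sum_{i\in I}\beta_i$. Taking expectations proves~\eqref{eq:submeasure}.

Now let $D_0\in\mathcal F$ satisfy $d_H(D,D_0)\le3/(\lambda\eps)$. The positive and negative parts of $w_D-w_{D_0}$ are bounded by $w_D$ and $w_{D_0}$ respectively. Their total mass is at most $6/(\lambda\eps)$. By~\eqref{eq:hess}, \eqref{eq:submeasure} and $\alpha\ge1/k$, every unit vector $v$ satisfies
\[
\|\nabla^2g_D(v)-\nabla^2g_{D_0}(v)\|\le\frac{C\eps}{k}\Big(\frac1{\lambda\eps}+k+\frac{\alpha k}{\lambda\eps}\Big)\le C\Big(\eps+\frac\alpha\lambda\Big)\le C\eta^{7/4}.
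\]
This is at most $\eta$ for large $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:normal}}]
Write $w=w_D$. Every maximizer in~\eqref{eq:potential} is a subgradient of the convex function $f_w$ at $t$. So for almost every $t$ there is a unique maximizer $v(t)$, and $v(t)=\nabla f_w(t)$. The main claim is that
\begin{equation}\label{eq:unbiased}
\big|\E_{t\sim\Gamma_w}\,\phi_a(v(t))\big|\le C\sqrt\eta\qquad\text{for every }a\in\R^k .
\end{equation}

\noindent\textbf{Step 1: Centering.}
Let $t_0=\nabla g_w(v_1)$ for some unit vector $v_1$, and put $g(v)=g_w(v)-\ip{t_0}{v}$. Integrating the Hessian along great circles gives $\|\nabla g\|\le2\pi\eta$ on the unit sphere. Since $g$ is positively homogeneous of degree one, it is $7\eta$-Lipschitz on $\R^k$, and $\|\nabla^2g(v)\|\le2\eta/\|v\|$. Replacing $g_w$ by $g$ only translates $t$, so we may assume that $t_0=0$. L�emma~\ref{lem:gibbs} with $U=Q^{-1}$ shows that, with probability at least $1-Ce^{-\eta k}$,
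\begin{equation}\label{eq:shell}
\big|\,\|Q^{-1}t\|-(1-\zeta)\,\big|\le C\sqrt\eta .
\end{equation}

\noindent\textbf{Step 2: The maximizer is almost linear.}
Let $\mathcal U$ be the open shell on which $\big|\|Q^{-1}t\|-(1-\zeta)\big|<\zeta/2$. For $t\in\mathcal U$, put $v_0=Q^{-1}t$. Up to a term independent of $v$, the objective in~\eqref{eq:potential} is
\[
-\tfrac12(v-v_0)^TQ(v-v_0)-g(v).
\]
Comparing with its value at $v_0$ shows that every maximizer lies within $C\eta$ of $v_0$. For large $n$, this small ball lies in $\{1/2<\|v\|<1\}$, and the objective is strictly concave on it. So the maximizer is unique and solves $t=Qv+\nabla g(v)$. Uniqueness makes it continuous in $t$. By the inverse function theorem it is $C^1$ on $\mathcal U$, and
\begin{equation}\label{eq:jacobian}
v(t)=Q^{-1}t+O(\eta),\qquad \nabla v(t)=\big(Q+\nabla^2g(v(t))\big)^{-1}=Q^{-1}+O(\eta).
\end{equation}
The errors are measured in Euclidean and operator norm.

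\smallskip\noindent\textbf{Step 3: Every projection of $v(t)$ is almost a centered Gaussian.}
We may assume that $a\ne0$. Put $u=a/\sqrt{a^TQ^{-1}a}$ and $\xi(t)=\sqrt k\ip{u}{v(t)}$. Then $\|u\|\le C$ and $u^TQ^{-1}u=1$. Choose a smooth cutoff $\chi:\R^k\to[0,1]$ with compact support in $\mathcal U$ and $\|\nabla\chi\|\le C$, equal to $1$ where $\big|\|Q^{-1}t\|-(1-\zeta)\big|\le\zeta/4$.

Let $\varphi:\R\to[-1,1]$ be odd and continuous, and take $\psi$ from Lemma~\ref{lem:cited}(b). The derivative of $\chi\,\psi(\xi)\,e^{-kf_w}$ in the direction $u$ integrates to zero. As $\nabla f_w=v$, this says that
\[
\E[\chi\,\xi\,\psi(\xi)]=\E\big[\chi\,\psi'(\xi)\,u^T(\nabla v)u\big]+k^{-1/2}\,\E\big[\psi(\xi)\ip{u}{\nabla\chi}\big].
\]
By~\eqref{eq:jacobian}, $u^T(\nabla v)u=1+O(\eta)$ on the support of $\chi$. Together with~\eqref{eq:shell} and $\eta\ge k^{-1/4}$, this gives
\[
|\E\varphi(\xi)|\le\E[1-\chi]+\big|\E[\chi(\psi'(\xi)-\xi\psi(\xi))]\big|\le C\big(e^{-\eta k}+\eta+k^{-1/2}\big)\le C\eta .
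\]
In particular, $\big|\E\,\gamma\big(\ip{a}{v(t)}/(1-\zeta)\big)\big|\le C\eta$.

The derivative of $s\mapsto s\gamma(z/s)$ is bounded uniformly in $z$ and $s>0$. Therefore
\[
\Big|\phi_a(v)-(1-\zeta)\gamma\Big(\frac{\ip av}{1-\zeta}\Big)\Big|\le C\,\big|\,\|v\|-(1-\zeta)\big| .
\]
At $v=v(t)$, the right side has expectation at most $C\sqrt\eta$, by~\eqref{eq:shell}, \eqref{eq:jacobian} and $\|v(t)\|\le1$. This proves~\eqref{eq:unbiased}.

\smallskip\noindent\textbf{Step 4: Concavity.}
Put $w_s=w+s(w_{D'}-w)$. The function $(s,t)\mapsto f_{w_s}(t)$ is a maximum of affine functions, so it is convex. By Lemma~\ref{lem:cited}(a), $s\mapsto\log Z(w_s)$ is concave.

Where the maximizer is unique, $f_{w_s}(t)$ is differentiable at $s=0$, with derivative $-g_{w_{D'}-w}(v(t))$. By~\eqref{eq:sens}, we may differentiate under the integral that defines $Z$. Hence
\begin{align*}
\log Z(D')-\log Z(D)&\le\frac{d}{ds}\log Z(w_s)\Big|_{s=0}\\
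&=\frac{\eps'}2\int\E_{t\sim\Gamma_w}\phi_a(v(t))\,(w_{D'}-w)(da)\le C\sqrt\eta\,\eps\,d_H(D,D').
\end{align*}
The last step uses~\eqref{eq:unbiased} and Lemma~\ref{lem:filter}. Since $\lambda=\eta^{1/4}$, we have $C\sqrt\eta\le\lambda/2$ for large $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:typical}}]
Consider one record of $I_3$. Let $s=\ip{x}{\theta_1}$, $\sigma=\sgn\dot p(y\mid s)$ and $z=P_Vx$. By Lemma~\ref{lem:modulus},
\[
\E[\sigma\mid x]=\int\sgn\big(\dot p(y\mid s)\big)\,p(y\mid s)\,\nu(dy)+m(s)\ip xh+\text{remainder},
\]
where the remainder has $L^2$ norm at most $2Lr\,\omega(Lr)\le Cr\eta^2$. The variable $s$ is a function of $\ip xe$, which is independent of $z$. So
\[
\E[\sigma\mid z]=\text{constant}+\ip\mu z+\rho_0(z),\qquad \|\rho_0(z)\|_{L^2}\le Cr\eta^2 .
\]
The density of $a=\sigma z$ relative to $N(0,I_k)$ is $\Prb(\sigma=1\mid z=a)+\Prb(\sigma=-1\mid z=-a)$. The constant cancels, and this density equals
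\begin{equation}\label{eq:tilt}
1+\ip\mu a+\rho(a),\qquad \rho(a)=\tfrac12\big(\rho_0(a)-\rho_0(-a)\big).
\end{equation}

Each $a_i$ is a standard Gaussian vector up to sign. So the probability that some $\|a_i\|$ exceeds $2\sqrt k$, or that the graph has an edge, is at most $Ne^{-k/2}+N^2e^{-\alpha^2k/8}=o(1)$. Outside this event, $g_D$ equals $\tilde g=\frac{\eps'}{2k}\sum_i\phi_{a_i}$, formed from the untruncated vectors.

Integrating $\phi_a(v)$ against the part $1+\ip\mu a$ of~\eqref{eq:tilt} gives $\kappa\ip\mu v$. So this part contributes $\ip{t_*}{v}$ to $\E\tilde g(v)$, and nothing to $\E\nabla^2\tilde g(v)$. The Hessian annihilates $v$, and for orthonormal $u,v$, equation~\eqref{eq:hess} gives
\[
u^T\nabla^2\phi_a(v)\,u=\gamma(\ip av)-\ip av\gamma'(\ip av)+\gamma''(\ip av)\ip au^2 .
\]
We bound the contribution of $\rho$ by the Cauchy--Schwarz inequality, and the fluctuations by Lemma~\ref{lem:uniform}. This yields
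\[
\E\sup_{\|v\|=1}\Big(|\tilde g(v)-\ip{t_*}{v}|+\|\nabla^2\tilde g(v)\|\Big)\le C\,\frac{N\eps}{k}\Big(\sqrt{\frac kN}+r\eta^2\Big)\le C\eta^2 .
\]
By Markov's inequality, the supremum is at most $\eta$ with probability at least $1-C\eta$. Homogeneity extends the bound on $|\tilde g(v)-\ip{t_*}{v}|$ to the unit ball.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:privacy}}]
The statistics in Steps 1 and 2 have sensitivity at most $2/n_1$, so these steps are $\eps$-DP. The first three steps use disjoint blocks, and Step 4 is post-processing. It therefore suffices to treat Step 3 for a fixed pilot. Changing one record changes only one entry of $D$.

By Lemma~\ref{lem:normal}, every $D_0\in\mathcal F$ satisfies $\log Z(D_0)\ge\log Z(D)-\frac12\lambda\eps\,d_H(D,D_0)$. Hence
\[
\Lambda(D)\ge\log Z(D)+\tfrac12\lambda\eps\,d_H(D,\mathcal F).
\]
So $\Lambda$ is finite, and by~\eqref{eq:Lambda} it is $\lambda\eps$-Lipschitz in $d_H$. The total mass of~\eqref{eq:density} is
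\begin{equation}\label{eq:mass}
\mathsf p(D)=(1-2\lambda)Z(D)e^{-\Lambda(D)}\le(1-2\lambda)\,e^{-\lambda\eps\,d_H(D,\mathcal F)/2}.
\end{equation}
Thus Step 3 is well defined. Equality holds in~\eqref{eq:mass} when $D\in\mathcal F$, since then $\Lambda(D)\le\log Z(D)$.

Let $D,D'$ be neighbors. By~\eqref{eq:sens} and Lemma~\ref{lem:filter}, their densities~\eqref{eq:density} differ by a factor of at most $e^{\eps'+\lambda\eps}=e^\eps$. For the output $\bot$, it is enough to show that
\begin{equation}\label{eq:bot}
\mathsf p(D)-\mathsf p(D')\le\eps\,(1-\mathsf p(D)),
\end{equation}
because this gives $1-\mathsf p(D')\le e^\eps(1-\mathsf p(D))$.

If $\mathsf p(D)\le1/2$, then $\mathsf p(D')\ge e^{-\eps}\mathsf p(D)$ implies~\eqref{eq:bot}. If $\mathsf p(D)>1/2$, then~\eqref{eq:mass} gives $d_H(D,\mathcal F)\le2/(\lambda\eps)$. So $d_H(D',\mathcal F)\le3/(\lambda\eps)$, and $D'$ is $2\eta$-flat by Lemma~\ref{lem:filter}. Lemma~\ref{lem:normal} applied at $D'$ and the Lipschitz bound on $\Lambda$ give $\mathsf p(D')\ge e^{-2\lambda\eps}\mathsf p(D)$. Therefore $\mathsf p(D)-\mathsf p(D')\le2\lambda\eps$. Since $1-\mathsf p(D)\ge2\lambda$, we again obtain~\eqref{eq:bot}.
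\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:accuracy}}]
Fix $\zeta$, and condition on a pilot with $\|h\|\le Lr$. All estimates below are uniform in $\theta$ and $\theta_1$.

By Lemma~\ref{lem:modulus}, the average in Step 2 has mean $\ip he\,\E[\,|G|\,b'(\|\theta_1\|G)]+o(r)$. The multiplier of $\ip he$ is bounded away from zero. Including the Laplace noise, the standard deviation is $O(n^{-1/2}+1/(n\eps))=o(r)$. So $\hat h_e=\ip he+o(r)$ with probability $1-o(1)$.

On the event of Lemma~\ref{lem:typical}, Step 3 returns $\bot$ with probability $2\lambda=o(1)$, and otherwise draws from $\Gamma_D$. Apply Lemma~\ref{lem:gibbs} with $t_0=t_*$ and $U=W_V^{1/2}$. With probability $1-o(1)$,
\[
\|t-t_*\|_W\le\sqrt{\tr(W_VQ)/k}+o(1)=\frac{\tr W_V^{1/2}}{(1-\zeta)k}+o(1).
\]
Eigenvalue interlacing gives $\tr W_V^{1/2}\le\tr W^{1/2}$, and Lemma~\ref{lem:modulus} gives $M(\theta_1)=M(\theta)+o(1)$. The projection in Step 4 does not increase the $W$-distance to $h$. So by~\eqref{eq:tstar}, with probability $1-o(1)$,
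\[
\|\hat\theta-\theta\|_W\le(1+o(1))\,\frac{2\tr W^{1/2}}{(1-\zeta)\,\kappa\,M(\theta)\,N\eps}.
\]
On the exceptional event, the error is still $O(Lr)$. So this event adds $o(r^2)$ to the risk.

If instead $\|h\|>Lr$, then $\|\hat\theta-\theta\|\le2\|h\|$. By Lemma~\ref{lem:pilot}, this case adds at most
\[
4\|W\|\,\E\|h\|^4/(Lr)^2\le4\|W\|C_0\zeta^2r^2 .
\]
Altogether, with $C_2$ independent of $\zeta$,
\[
\limsup_{n\to\infty}\ \sup_\theta\frac{\E_\theta\|\hat\theta-\theta\|_W^2}{\Risk_n(\theta)}\le\frac{2}{\pi\kappa^2(1-\zeta)^2(1-2\zeta)^2}+C_2\zeta^2 .
\]
The right side tends to $1$ as $\zeta\to0$. A diagonal argument gives $\zeta_n\to0$ along which the risk ratio is at most $1+o(1)$ and Theorem~\ref{thm:privacy} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For use in Theorem~\ref{thm:budget}, we allow the estimator to be $(\eps_i,\delta)$-label private for agent $i$, with arbitrary $\eps_i\in[0,1]$. Put $\beta_i=e^{\eps_i}(e^{\eps_i}-1)$ and $\beta=(\beta_1,\dots,\beta_n)$. In this proof, $L$ is an arbitrary fixed positive constant.

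\smallskip\noindent\textbf{Step 1: A prior and an identity.}
Let $V$ be a subspace of dimension $d-1$ orthogonal to $\theta_0$. Draw $\theta=\theta_0+(Lr/\sqrt d)\,u$, where the coordinates of $u\in V$ in an orthonormal basis are independent, with density $\cos^2(\pi u_j/2)$ on $[-1,1]$. Then $\|\theta-\theta_0\|\le Lr$. The prior density $\Pi$ satisfies
\[
\E\|\nabla\log\Pi(\theta)\|^2\le\big(\pi d/(Lr)\big)^2=(\pi n\eps/L)^2 .
\]
Project $\hat\theta$ in $W$-norm onto the Euclidean ball of radius $Lr$ about $\theta_0$. This preserves privacy and does not increase the loss. So we may assume that $h=\hat\theta-\theta$ has norm at most $2Lr$.

Let $\mathcal E=\E\|h\|_W^2$ be the Bayes risk, and put $\tilde h=P_VW^{1/2}h$, so that $\|\tilde h\|\le\|h\|_W$. Write $s_i=\ip{x_i}{\theta}$. The $V$-divergence of the vector field $\Pi(\theta)\,\E_\theta\tilde h$ integrates to zero. Differentiation under the expectation is justified by Assumption~\ref{as:response} and the boundedness of $h$. We obtain
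\begin{equation}\label{eq:identity}
\tr(P_VW^{1/2})=\E\ip{\tilde h}{\nabla\log\Pi}+\sum_{i=1}^n\E\int\dot p(y\mid s_i)\,\mathsf K_{i,y}\big[\ip{x_i}{\tilde h}\big]\,\nu(dy).
\end{equation}
Here $\mathsf K_{i,y}$ is the output law when $y_i$ is set to $y$, with all covariates and the other responses held fixed. The left side of~\eqref{eq:identity} is $\tr W^{1/2}-O(1)$. The first term on the right is at most $(\pi n\eps/L)\sqrt{\mathcal E}$.

\smallskip\noindent\textbf{Step 2: Using privacy.}
Since $\int\dot p\,d\nu=0$, we can write $\dot p(\cdot\mid s_i)=\frac12m(s_i)(p^+-p^-)$ for two probability densities $p^\pm$. Let $\mathsf K^+,\mathsf K^-,\mathsf K$ be the mixtures of $\mathsf K_{i,y}$ under $p^+$, $p^-$ and $p(\cdot\mid s_i)$. Any two of them satisfy the $(\eps_i,\delta)$ inequality. For a bounded function $f\ge0$, two applications of it give
\[
\mathsf K^\pm[f]-\mathsf K^\mp[f]\le(e^{\eps_i}-1)\mathsf K^\mp[f]+\delta\|f\|_\infty\le\beta_i\,\mathsf K[f]+e^{\eps_i}\delta\|f\|_\infty .
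\]
Apply this to the positive and negative parts of $\ip{x_i}{\tilde h}$, both of which are at most $CLr\|x_i\|$. The sum in~\eqref{eq:identity} is then at most
\[
\frac12\,\E\sum_i\beta_im(s_i)|\ip{x_i}{\tilde h}|+CLn\delta\sqrt d\,r\le\frac12\|Y\|_{L^2}\sqrt{\mathcal E}+o(d),
\]
where
\[
Y=\sup_{u\in V,\ \|u\|=1}\ \sum_i\beta_im(s_i)|\ip{x_i}{u}| .
\]
We used $n\delta\sqrt d\,r=d\cdot\delta\sqrt d/\eps=o(d)$.

\smallskip\noindent\textbf{Step 3: Bounding $Y$.}
Define $Y_0$ like $Y$, with $s_i^0=\ip{x_i}{\theta_0}$ in place of $s_i$. If $X$ is the design matrix, then
\[
|Y-Y_0|\le\|X\|\Big(\sum_i\beta_i^2\big(m(s_i)-m(s_i^0)\big)^2\Big)^{1/2}.
\]
The first factor has $L^4$ norm $O(\sqrt n)$. By Lemma~\ref{lem:modulus}, the second has $L^4$ norm at most $\|\beta\|\,\omega(Lr)$.

The variables $s_i^0$ are independent of the vectors $P_Vx_i$. Condition on the former, and apply Lemma~\ref{lem:gordon} to $\Phi(z)=\sum_i\beta_im(s_i^0)|z_i|$. Then take the $L^2$ norm over the $s_i^0$, using that $m(s_i^0)$ has mean $M(\theta_0)$ and bounded second moment. This gives
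\[
\|Y_0\|_{L^2}\le\sqrt{2/\pi}\,M(\theta_0)\sum_i\beta_i+C\sqrt d\,\|\beta\| .
\]
Since $d=o(n)$ and $\tr W^{1/2}\ge cd$, the three steps combine to
\begin{equation}\label{eq:master}
(1-o(1))\tr W^{1/2}\le\sqrt{\mathcal E}\,\Big(\frac{M(\theta_0)}{\sqrt{2\pi}}\sum_i\beta_i+o(1)\sqrt n\,\|\beta\|+\frac{\pi n\eps}{L}\Big).
\end{equation}
The $o(1)$ terms do not depend on the estimator or on the levels $\eps_i$.

When all $\eps_i$ equal $\eps$, we have $\beta_i=(1+o(1))\eps$. For large $n$, the support of the prior lies in the neighborhood in the theorem. Let $n\to\infty$ and then $L\to\infty$ in~\eqref{eq:master}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:minimax}}]
(a) The upper bound is Theorem~\ref{thm:accuracy}. For the lower bound, let $\theta_*$ minimize $M$ on $\Theta$. Apply Theorem~\ref{thm:lower} with $\theta_0=(1-\sqrt r)\theta_*$ and $L_n=\tau_\theta/\sqrt r$. The neighborhood lies in $\Theta$, and $M(\theta_0)=M(\theta_*)+o(1)$.

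(b) Theorem~\ref{thm:accuracy} holds along every sequence of instances. So there is $\eta_0\in(0,1)$ such that risk $(1+\beta)\Risk_n(\theta)$ is attainable whenever $d/(n\eps)$, $n\eps^2/d$ and $(\log n)/d$ are all at most $\eta_0$. Take $C_\beta\ge\eta_0^{-3}$. If $n\eps^2/d\le\eta_0$, we are done. Otherwise use the smaller privacy level $\sqrt{\eta_0d/n}$. Since $d/n\le\eta_0^3$, all three conditions hold at this level, and the risk is at most $C(1+\beta)d/(\eta_0n)$. Increase $C_\beta$ if necessary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:budget}}]
\emph{Lower bound.} Consider a feasible mechanism. Let $U_i(c)$ be the expected truthful utility of agent $i$ given $c_i=c$, and let $z_i(c)=\E[\eps_i^q\mid c_i=c]$. Deviations in the cost report alone give $U_i(c)\ge U_i(c')+(c'-c)z_i(c')$. As in~\cite{Myerson}, this implies $U_i(c)=U_i(\overline c)+\int_c^{\overline c}z_i$. Since $U_i(\overline c)\ge0$, Fubini's theorem gives
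\[
\mathcal B\ge\sum_i\E[J(c_i)\eps_i^q].
\]
By H\"older's inequality, $\E\sum_i\eps_i\le\mathcal B^{1/q}(nH)^{1-1/q}=n\eps$. Since $J\ge\underline c$ and $q\ge2$, we also have $\E\sum_i\eps_i^2=O(n\eps^2)$.

Condition on the costs and apply~\eqref{eq:master}, with $\theta_0$ as in the proof of Corollary~\ref{cor:minimax}(a). Because $\beta_i\le\eps_i+C\eps_i^2$, the factor in parentheses on the right has expectation at most
\[
n\eps\Big(\frac{M(\theta_0)}{\sqrt{2\pi}}+o(1)+\frac\pi L\Big).
\]
Jensen's inequality for $x\mapsto x^{-2}$ now bounds the Bayes risk, averaged over the costs, from below. Let $n\to\infty$ and then $L\to\infty$.

\emph{Incentives and budget.} The function $\ell$ is nonincreasing and has order $\eps$, so it is at most $1$ for large $n$. An agent with cost $c$ who reports $\hat c$ has utility
\[
(\hat c-c)\,\ell(\hat c)^q+\int_{\hat c}^{\overline c}\ell(s)^q\,ds,
\]
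whatever else is reported. This is maximized at $\hat c=c$, where it is nonnegative. The expected total payment is $n\,\E[J(c_1)\ell(c_1)^q]=n\eps^qH^{1-q}=\mathcal B$.

\emph{Privacy.} The payments and the groups do not depend on the records. Fix an agent $i$ in one of the groups used, an event, and the selections in the other groups. Let $P(z)$ be the probability of the event when the group of $i$ contributes the record $z$. With $P_0=\inf_zP(z)$, we have $P_0\le P(z)\le(1+u)P_0$. Agent $i$ is selected with probability at most $\eps_i/u$. So changing her record changes the probability of the event by at most $\eps_iP_0$, and this probability is always at least $P_0$. Hence the mechanism is $(\eps_i,0)$-private for her.

\emph{Accuracy.} The ratios $\eps_i/\eps$ are i.i.d. and bounded, with mean one. By Hoeffding's inequality, $\sum_i\eps_i\ge(1-n^{-1/4})n\eps$ except with probability $e^{-c\sqrt n}=o(r^2)$. Every group has total level at most $u+\ell(\underline c)$, so on this event at least $n'$ groups are closed. The selected records are i.i.d., because the costs are independent of the records.

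Put $\eps_0=\log(1+u)$. Since $\eps\ll u\ll1$, we have $n'\eps_0=(1+o(1))n\eps$ and $n'\eps_0^2/d=(1+o(1))\sqrt{n\eps^2/d}\to0$. So Theorem~\ref{thm:accuracy} applies to $(n',d,\eps_0)$, and the error is at most $(1+o(1))\Risk_n^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:heavy}}]
Consider the model with Gaussian covariate $z$ and response $(T,y)$. Relative to the product of the law of $T$ and $\nu$, its response density is $p(y\mid Ts)$. Since $m$ is bounded and $\E T<\infty$, dominated convergence shows that this density is continuously differentiable in $L^1$, with derivative $T\dot p(y\mid Ts)$. So Assumption~\ref{as:response} holds, with $m(s)$ replaced by $\E[T\,m(Ts)]$ and $b(s)$ by $\E\,b(Ts)$. Theorems~\ref{thm:accuracy} and~\ref{thm:lower} therefore apply to this model, with the stated $M$.

A private estimator based on the records $(x,y)=(Tz,y)$ is also a private estimator based on $(z,(T,y))$. This gives the lower bound. Conversely, given $(x,y)$, the analyst can draw $(z,T)$ from its conditional law given $x$, which depends on neither $\theta$ nor $y$. Doing so independently for each record preserves privacy and produces an exact sample from the new model. This gives the upper bound.
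\end{proof}

\end{document}
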